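# Coherent Orientation without Constant Rank for Variational Inequalities over Perturbed Sets

Claude

*Autonomous unpublished manuscript*

This paper characterizes local uniqueness and stability for a $C^1$ variational inequality posed over a continuously moving polyhedral convex set intersected with finitely many $C^2$ constraints. The $C^2$ constraints must satisfy the basic constraint qualification relative to the polyhedron, and their right-hand sides must be free to vary. We assume neither constant rank nor monotonicity. We show that a uniform coherent orientation condition holds if and only if there is a locally unique, continuous solution that is Lipschitzian in the constant term, uniformly in the other parameters. The Aubin property in the constant term, with the same uniformity, already forces such a solution to exist. We find its exact Lipschitz modulus and show that it is Hölder continuous in the right-hand sides with the sharp exponent $1/2$. The results extend the theorem of Lu and Robinson for polyhedra with fixed normals. Under the Mangasarian-Fromovitz condition they also give a finite test for strong stability that does not require the function to be a gradient.

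*Key words:* variational inequality; sensitivity; coherent orientation; normal map; Aubin property; strong stability; branch set

*MSC2020 Subject Classification:* Primary: 90C31; Secondary: 49J40, 49J53, 90C33, 30C65

---

**1. Introduction.** Our subject is the variational inequality

$$0\in f(p,x)-w+N_{S(p,v)}(x),\tag{1}$$

in which $x,w\in\mathbb R^n$, $v\in\mathbb R^m$, the parameter $p$ ranges over a metric space $P$, and

$$S(p,v)=\{x\in C(p)\mid g_i(p,x)=v_i,\ i\in\mathcal E,\quad g_i(p,x)\le v_i,\ i\notin\mathcal E\}\tag{2}$$

for a fixed subset $\mathcal E$ of $\{1,\dots,m\}$. The set (2) need not be convex, and $N$ denotes the normal cone of Rockafellar and Wets [20]. We write $q=(p,v)$ and $q_0=(p_0,0)$, and we denote the solution set of (1) by $\Sigma(q,w)$. The symbol $\nabla$ denotes differentiation in $x$, and $\nabla g$ is the $m\times n$ Jacobian. The following assumptions hold throughout.

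- (A1) The multifunction $C$ from $P$ to $\mathbb R^n$ has nonempty polyhedral convex values and is continuous in the sense of Painlevé and Kuratowski.
- (A2) For $x$ in a fixed neighborhood of $x_0$, the functions $f$, $\nabla f$, $g$, $\nabla g$ and $\nabla^2g_i$ exist and are continuous in $(p,x)$.
- (A3) One has $x_0\in\Sigma(q_0,0)$ and $g(p_0,x_0)=0$. If $\lambda_i\ge0$ for $i\notin\mathcal E$ and $-\nabla g(p_0,x_0)^T\lambda\in N_{C(p_0)}(x_0)$, then $\lambda=0$.

The equation $g(p_0,x_0)=0$ just discards inactive constraints. If $C(p_0)=\mathbb R^n$, the last part of (A3) is the Mangasarian-Fromovitz constraint qualification (MFCQ). If $m=0$ it is vacuous: the polyhedron $C(p)$ may have empty interior, and its normals may move.

Norms are Euclidean unless marked otherwise, and $\mathbb B$ is the closed unit ball. If the columns of $E$ are an orthonormal basis of a subspace $V$, then $[M]_V=E^TME$ is the *section* of the matrix $M$ in $V$. For $V=\{0\}$ we give the section determinant $1$ and its inverse norm $0$.

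For a fixed polyhedron and affine $f$, Robinson [18] proved that (1) is uniquely solvable for all $w$ exactly when the sections of $\nabla f$ in the subspaces parallel to the faces have determinants of one nonzero sign. This is *coherent orientation*. Dontchev and Rockafellar [1] showed that over a fixed polyhedron the Aubin property implies local uniqueness. Lu and Robinson [10, Theorem 4.2] let the right-hand side of $Ax\le u$ range over a convex set, with $A$ fixed and $f$ affine. They proved that local uniqueness, Lipschitzian local uniqueness and an extended coherent orientation condition are equivalent. That is the theorem we extend.

For nonlinear constraints, Luo, Pang and Ralph [11] and Facchinei and Pang [2] proved sufficiency of a strong coherent orientation condition under the MFCQ and the constant rank constraint qualification (CRCQ). Lu [9] removed the MFCQ and kept the CRCQ. Without the CRCQ, Kojima [6] characterized strong stability for nonlinear programs, where $f$ is a gradient, and Liu [8] gave a sufficient positive definiteness condition for general $f$. Mordukhovich and Nghia [14] characterized full stability, which entails local strong monotonicity. Klatte and Kummer [5] used strict graphical derivatives to study Lipschitzian dependence on $v$ and $w$ jointly, a property that can fail for the problems treated here.

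Recently Ma and Sun [12] extended the theorem of [1] to fixed $C^2$-cone reducible convex sets, and showed by example that it fails for general convex sets. Ouyang and Milzarek [15] determined, through an Euler characteristic, when it holds for definable prox-regular subdifferentials. Our sets need not be cone reducible or definable, and $f$ need not be a gradient.

The main result, Theorem 4.2, says that under (A1)–(A3) the following are equivalent:

- existence of a locally unique, continuous solution that is Lipschitzian in $w$ uniformly in $q$;
- the Aubin property in $w$, uniformly in $q$;
- local uniqueness that survives small linear perturbations of $f$;
- a uniform coherent orientation condition, tested only on linearly independent families of constraints near the base point.

To our knowledge this equivalence is new. It requires $v$ to range over a full neighborhood of the origin, and Example 5.2 shows that the orientation test cannot be confined to $v=0$. It does not contain the result of [9], where nonlinear constraints need not satisfy (A3).

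Several ideas in the proof come from earlier work. Localized normal maps and their degree appear in [19, 9]. Ma and Sun [12] combined a theorem of Fusek [3] with the theory of discrete open maps, as we do in Section 4. The principle that injectivity is decided in codimension two underlies the work of Kuhn and Löwen [7], Ralph [16] and Scholtes [21] on piecewise affine maps. The new step is a dichotomy for dependent constraints. Either the relevant determinant is an affine function of the multiplier, or the dependence occurs only on a set whose image in $(v,w)$-space has codimension at least three. Neither case permits branching.

Section 2 defines the orientation condition and constructs a localized normal map. Section 3 proves the dichotomy and deduces sufficiency. Section 4 proves necessity and states the combined theorem. Section 5 specializes it to polyhedra and to strong stability, and gives two examples.

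**2. Frames and localized normal maps.** For a nonempty face $F$ of $C(p)$, let $L_F$ be the subspace parallel to $F$, and let $N_F$ be the normal cone of $C(p)$ on $\operatorname{ri}F$. Recall that $N_F$ spans $L_F^\perp$ and that its nonempty faces are the cones $N_{F'}$ with $F'\supset F$. Each element of $\operatorname{ri}N_F$ is normal to $C(p)$ precisely at the points of $F$.

An *index set* is a set $I$ with $\mathcal E\subset I\subset\{1,\dots,m\}$. For $x\in S(q)$ the active set $I(q,x)=\{i\mid g_i(p,x)=v_i\}$ is an example. Put

$$\Delta_I=\{\lambda\in\mathbb R^m\mid \lambda_i\ge0,\ i\in I\setminus\mathcal E,\quad \lambda_i=0,\ i\notin I\},\qquad \Delta=\Delta_{\{1,\dots,m\}}.$$

Suppressing $(p,x)$ when it is understood, we also write

$$V(F,I)=\{d\in L_F\mid\langle\nabla g_i,d\rangle=0,\ i\in I\},\qquad H(\lambda)=\sum_i\lambda_i\nabla^2g_i,\qquad M(\lambda)=\nabla f+H(\lambda).$$

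The pair $(F,I)$ is *independent* at $(p,x)$ if the gradients $\nabla g_i$, $i\in I$, are linearly independent modulo $L_F^\perp$.

A *frame* is a list $\sigma=(p,x,F,I,\lambda,\eta)$ in which $F$ is a face of $C(p)$ containing $x$, the pair $(F,I)$ is independent at $(p,x)$, $\lambda\in\Delta_I$, and $\eta\in N_F$. Its normal vector, section and size are

$$y_\sigma=\nabla g^T\lambda+\eta,\qquad M_\sigma=[M(\lambda)]_{V(F,I)},\qquad |\sigma|=\operatorname{dist}(p,p_0)+\|x-x_0\|+\|f(p,x)+y_\sigma\|.$$

The frame is *strict* if $x\in\operatorname{ri}F$, $\lambda\in\operatorname{ri}\Delta_I$ and $\eta\in\operatorname{ri}N_F$.

DEFINITION 2.1 *Problem (1) is* uniformly coherently oriented *if there are $s\in\{-1,1\}$ and positive numbers $c$ and $\epsilon$ such that*

$$s\det M_\sigma\ge c\quad\text{for each frame with }|\sigma|<\epsilon.\tag{3}$$

*In that case we put $\kappa_0=\inf_{\epsilon'>0}\sup_{|\sigma|<\epsilon'}\|M_\sigma^{-1}\|$.*

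The next lemma bounds the multipliers. It implies that the sections of small frames are bounded, so $\kappa_0$ is finite under (3).

LEMMA 2.1 *There are a neighborhood $P_0$ of $p_0$, a closed ball $B$ about $x_0$, and $\theta>0$ such that*

$$\|\lambda\|_1\le\theta\|\nabla g(p,x)^T\lambda+\eta\|\tag{4}$$

*whenever $p\in P_0$, $x\in B\cap C(p)$, $\lambda\in\Delta$ and $\eta\in N_{C(p)}(x)$.*

PROOF. Otherwise there are $(p_k,x_k)\to(p_0,x_0)$, $\lambda_k\in\Delta$ with $\|\lambda_k\|_1=1$, and $\eta_k\in N_{C(p_k)}(x_k)$ such that $\nabla g(p_k,x_k)^T\lambda_k+\eta_k\to0$. Along a subsequence $(\lambda_k,\eta_k)\to(\lambda,\eta)$. Each point of $C(p_0)$ is a limit of points of $C(p_k)$, so $\eta\in N_{C(p_0)}(x_0)$. This contradicts (A3). $\square$

By (4) and [20, Theorem 6.14], for $p\in P_0$ and $x\in B\cap S(q)$ we have

$$N_{S(q)}(x)=\nabla g(p,x)^T\Delta_{I(q,x)}+N_{C(p)}(x).\tag{5}$$

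Shrink $P_0$ so that each $C(p)$ meets $\operatorname{int}B$ and the derivatives in (A2) are bounded on $P_0\times B$. Let $\ell$ bound $\|\nabla f\|$ there, and set $y_0=-f(p_0,x_0)$ and $\gamma=\theta(\|y_0\|+1)$. Let $r-1$ be the supremum of $\|H(\lambda)\|$ over $P_0\times B$ and $\|\lambda\|_1\le\gamma$. Then

$$\psi_q(x)=\tfrac r2\|x\|^2+\max\{\langle\lambda,g(p,x)-v\rangle\mid\lambda\in\Delta,\ \|\lambda\|_1\le\gamma\}\tag{6}$$

is strongly convex on $B$ with modulus $1$. Let $\pi_q(z)$ be the minimizer of $\psi_q-\langle z,\cdot\rangle$ on $C(p)\cap B$, and define the *localized normal map*

$$\Phi_q(z)=f(p,\pi_q(z))+z-r\pi_q(z).$$

The compact sets $C(p)\cap B$ vary continuously, so $\pi_q(z)$ and $\Phi_q(z)$ are continuous in $(q,z)$. By strong convexity $\pi_q$ is nonexpansive, so $\Phi_q$ is Lipschitzian. Since $|\psi_{p,v}-\psi_{p,v'}|\le\gamma\|v-v'\|$, adding the quadratic growth inequalities at the two minimizers gives

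$$\|\pi_{p,v}(z)-\pi_{p,v'}(z)\|^2\le2\gamma\|v-v'\|.\tag{7}$$

LEMMA 2.2 *Let $p\in P_0$, $x\in\operatorname{int}B$ and $\|y\|<\|y_0\|+1$. Then $y\in N_{S(q)}(x)$ if and only if $x=\pi_q(rx+y)$.*

PROOF. The equation $x=\pi_q(rx+y)$ holds exactly when $x\in C(p)$ and $y\in\nabla g^T\lambda+N_{C(p)}(x)$ for some maximizer $\lambda$ in (6). By (4), any $\lambda\in\Delta$ satisfying this inclusion has $\|\lambda\|_1<\gamma$. If $x\in C(p)\setminus S(q)$, every maximizer has $\|\lambda\|_1=\gamma$, so the equation fails. If $x\in S(q)$, the maximizers are the elements of $\Delta_{I(q,x)}$ with $\|\lambda\|_1\le\gamma$, and (5) gives the assertion. $\square$

Put $z_0=rx_0+y_0$, so that $\pi_{q_0}(z_0)=x_0$ and $\Phi_{q_0}(z_0)=0$. To each $(q,z)$ we attach

$$x=\pi_q(z),\qquad y=z-rx.\tag{8}$$

Let $Q$ be an open neighborhood of $q_0$ and $Z$ an open ball about $z_0$. We call $Q\times Z$ a *window* if for all its points the triple $(p,x,y)$ satisfies the hypotheses of Lemma 2.2. All sufficiently small products of this form are windows.

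In a window, (8) maps $Z$ homeomorphically onto a relatively open subset of $\operatorname{gph}N_{S(q)}$, and $x\in\Sigma(q,\Phi_q(z))$. Conversely, suppose $x\in\Sigma(q,w)$ with $(q,w,x)$ near $(q_0,0,x_0)$. Then

$$z=rx+w-f(p,x)\tag{9}$$

is near $z_0$ and satisfies $\pi_q(z)=x$ and $\Phi_q(z)=w$. Thus nearby solutions of (1) correspond one-to-one to nearby solutions of $\Phi_q(z)=w$.

At a point $(q,z)$ of a window, the multiplier set

$$\Lambda=\{\lambda\in\Delta_{I(q,x)}\mid y-\nabla g^T\lambda\in N_{C(p)}(x)\}$$

is a nonempty polytope, by (4) and (5). A frame at $(p,x)$ *represents* $(q,z)$ if $y_\sigma=y$ and $I\subset I(q,x)$. The sizes of such frames tend to zero as $(q,z)\to(q_0,z_0)$.

LEMMA 2.3 *Let $x\in F$, let $I$ be an index set, and let $\lambda$ be an extreme point of $\{\lambda'\in\Delta_I\mid y-\nabla g^T\lambda'\in N_F\}$. Put $\eta=y-\nabla g^T\lambda$. Then there is a frame $(p,x,F',I',\lambda,\eta)$ with $F'\supset F$, $I'\subset I$ and $V(F',I')=V(F,I)$. In particular, each point of a window is represented by a frame.*

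PROOF. Consider the pairs with $F'\supset F$, $I'\subset I$, $\lambda\in\Delta_{I'}$, $\eta\in N_{F'}$ and $V(F',I')=V(F,I)$. Choose one that minimizes $|I'|-\dim F'$. If it is not independent, there is a nonzero $\mu$ supported in $I'$ with $\zeta:=\nabla g^T\mu\in L_{F'}^\perp$.

Suppose $\mu_i\ne0$ and $\lambda_i=0$ for some $i\notin\mathcal E$. Deleting $i$ from $I'$ then leaves $V(F',I')$ unchanged, contrary to minimality. Hence $\lambda\pm t\mu\in\Delta_{I'}$ for small $t>0$.

As $\lambda$ is extreme, the points $\eta\mp t\zeta$ cannot both lie in $N_{F'}$. So some facet $N_{F''}$ of $N_{F'}$ contains $\eta$ and does not have $\zeta$ in its span. Then $\dim F''=\dim F'+1$ and $L_{F'}^\perp=L_{F''}^\perp+\mathbb R\zeta$. Since $\zeta$ is a combination of the $\nabla g_i$ with $i\in I'$, we get $V(F'',I')=V(F',I')$, again contrary to minimality.

For the last assertion take $I=I(q,x)$, the face $F$ with $x\in\operatorname{ri}F$, and any extreme point of $\Lambda$. $\square$

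Frames describe smooth pieces of the normal map. Fix $q$, $F$ and $I$. The points $x'\in\operatorname{aff}F$ at which $(F,I)$ is independent and $g_i(p,x')=v_i$ for $i\in I$ form a $C^2$ manifold. Its normal bundle $\mathcal B(F,I)$ is an $n$-dimensional $C^1$ submanifold of $\mathbb R^n\times\mathbb R^n$. On this bundle define

$$\alpha(x',y')=rx'+y',\qquad\beta(x',y')=f(p,x')+y'.$$

PROPOSITION 2.1 *Let $\sigma=(p,x,F,I,\lambda,\eta)$ represent a point $(q,z)$ of a window. Then $(x,y)\in\mathcal B(F,I)$, and the following hold.*

- (i) *The map $\alpha$ is a local diffeomorphism at $(x,y)$, and $\det\nabla(\beta\circ\alpha^{-1})(z)=a\det M_\sigma$ for some $a\in[(2r)^{-n},1]$.*
- (ii) *If $M_\sigma$ is nonsingular, then $\beta$ is a local diffeomorphism at $(x,y)$. The first component $\chi$ of its inverse satisfies $\|\nabla\chi(\Phi_q(z))\|=\|M_\sigma^{-1}\|$.*
- (iii) *If $\sigma$ is strict and $I=I(q,x)$, then $\mathcal B(F,I)$ and $\operatorname{gph}N_{S(q)}$ coincide near $(x,y)$. Hence $\Phi_q=\beta\circ\alpha^{-1}$ near $z$.*

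PROOF. Let $V=V(F,I)$. The tangent space of the bundle at $(x,y)$ consists of the pairs $(d,H(\lambda)d+\nu)$ with $d\in V$ and $\nu\in V^\perp$. The derivatives of $\alpha$ and $\beta$ send such a pair to $rd+H(\lambda)d+\nu$ and to $M(\lambda)d+\nu$. Relative to $V\oplus V^\perp$ both maps are block triangular, with determinants $\det[r\,\mathrm{Id}+H(\lambda)]_V$ and $\det M_\sigma$. The first of these sections is symmetric with eigenvalues in $[1,2r]$, which proves (i). Solving the second triangular system gives $\nabla\chi=EM_\sigma^{-1}E^T$ for an orthonormal basis $E$ of $V$. This proves (ii).

For (iii), let $(x',y')\in\operatorname{gph}N_{S(q)}$ be near $(x,y)$. Then $I(q,x')\subset I$ and $N_{C(p)}(x')\subset N_F$. By independence, the vectors $\lambda'$ and $\eta'$ that express $y'$ in (5) are near $\lambda$ and $\eta$, so they lie in $\operatorname{ri}\Delta_I$ and $\operatorname{ri}N_F$. This forces $I(q,x')=I$ and $x'\in F$, so $(x',y')$ lies in the bundle. Conversely, a nearby point of the bundle has $x'\in\operatorname{ri}F\cap S(q)$, $\lambda'\in\Delta_I$ and $\eta'\in N_F$, so it lies in the graph. $\square$

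For fixed $q$ there are finitely many bundles, but a single bundle may need infinitely many charts. By Lemma 2.3 and the Lindelöf property, $Z$ is a countable union of sets $Z_j$, which we call *pieces*, with the following property. The points of $Z_j$ are represented by frames with a common pair $(F,I)$, and their pairs (8) lie in one open subset of $\mathcal B(F,I)$ on which $\alpha$ is a diffeomorphism. If all representing frames have nonsingular sections, we can require $\beta$ to be a diffeomorphism there too.

Finally we record a known derivative formula. The *critical cone* at $(q,z)$ is

$$K=\{d\in T_{C(p)}(x)\mid\langle y,d\rangle=0,\ \langle\nabla g_i,d\rangle=0\ (i\in\mathcal E),\ \langle\nabla g_i,d\rangle\le0\ (i\in I(q,x)\setminus\mathcal E)\}.$$

LEMMA 2.4 *At each point of a window, $\pi_q(z+h)=x+d(h)+o(\|h\|)$, where $d(h)$ is the unique minimizer on $K$ of*

$$\tfrac12\max_{\lambda\in\Lambda}\langle d,rd+H(\lambda)d\rangle-\langle h,d\rangle.\tag{10}$$

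PROOF. By (4) the set $S(q)$ is fully amenable at $x$. By [20, Theorem 13.14 and Corollary 13.41], $N_{S(q)}$ is therefore proto-differentiable at $x$ for $y$. Its derivative is the subdifferential of the function that equals $\frac12\max_{\lambda\in\Lambda}\langle d,H(\lambda)d\rangle$ on $K$ and $+\infty$ elsewhere. The linear isomorphism $(x',y')\mapsto(rx'+y',x')$ carries the graph of $N_{S(q)}$ locally onto that of $\pi_q$. Thus $\pi_q$ is proto-differentiable, and being Lipschitzian it is semidifferentiable. The transformed derivative relation is the optimality condition for the strongly convex problem (10). $\square$

**3. Branching of the normal map.** A continuous map is *discrete* if its fibers consist of isolated points. Its *branch set* is the set of points at which it is not a local homeomorphism. We write $\operatorname{ind}(\Phi,z)$ for the local Brouwer degree. We use the following results, in which $\Phi$ maps a connected open subset of $\mathbb R^k$ continuously into $\mathbb R^k$.

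- (T1) If $\Phi$ is Lipschitzian and $s\det\nabla\Phi\ge c>0$ almost everywhere, then $\Phi$ is discrete and open, and all its indices have sign $s$ (Reshetnyak; see [17, Chapter I]).
- (T2) If $\Phi$ is discrete and open, then its indices are nonzero and all have the same sign (Chernavskii and Väisälä; see [22] and [17, Section I.4]).
- (T3) If $k\ge2$ and $\Phi$ is discrete and open with a nonempty branch set, then the image of the branch set has positive $(k-2)$-dimensional Hausdorff measure (Martio, Rickman and Väisälä [13]; see [17, Proposition III.5.3]).
- (T4) If $\Phi$ is locally Lipschitzian, directionally differentiable, and metrically regular around each point, then it is discrete (Fusek [3]).

For $k=1$, statements (T1) and (T2) are elementary.

We also use the stability of the degree. Let $D$ be an open ball about $z$, with closure in $Z$, whose closure contains no other point of the fiber of $\Phi_q$ through $z$. For $(q',w')$ near $(q,\Phi_q(z))$, the equation $\Phi_{q'}(z')=w'$ has no solution on the boundary of $D$. If $\Phi_{q'}$ is discrete on $Z$, then

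$$\operatorname{ind}(\Phi_q,z)=\sum\{\operatorname{ind}(\Phi_{q'},z')\mid z'\in D,\ \Phi_{q'}(z')=w'\}.\tag{11}$$

For the rest of this section we assume (3). We fix a window $Q\times Z$ so small that all frames representing its points have size less than $\epsilon$.

PROPOSITION 3.1 *For each $q\in Q$ the map $\Phi_q$ is discrete and open on $Z$, and all its indices have sign $s$.*

PROOF. On each piece, $\Phi_q$ agrees with a $C^1$ function $\beta\circ\alpha^{-1}$. Two locally Lipschitzian functions have equal derivatives almost everywhere on the set where they agree. There are countably many pieces, so Proposition 2.1(i) gives $s\det\nabla\Phi_q\ge c(2r)^{-n}$ almost everywhere on $Z$. Now apply (T1). $\square$

It remains to show that the index at $z_0$ has absolute value one. Call $(F,I)$ a *critical pair* at $(q,z)$ if $x\in F$, $I\subset I(q,x)$, and

$$\Lambda=\{\lambda\in\Delta_I\mid y-\nabla g^T\lambda\in N_F\}.\tag{12}$$

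The span of each nonempty face of $K$ equals $V(F,I)$ for some critical pair. To see this, take $d$ in the relative interior of the face. Let $F$ be the face of $C(p)$ whose relative interior contains $x+td$ for small $t>0$, and let $I$ consist of the active indices with $\langle\nabla g_i,d\rangle=0$. For $\lambda\in\Lambda$ and $\eta=y-\nabla g^T\lambda$, all terms on the right of

$$0=\langle y,d\rangle=\sum_i\lambda_i\langle\nabla g_i,d\rangle+\langle\eta,d\rangle$$

are nonpositive, so they all vanish. This gives (12), and hence $y\perp V(F,I)$. It follows that $V(F,I)$ consists of those $d'$ with $d\pm td'\in K$ for small $t$. That is the span of the face.

For any pair $(F,I)$, define the space of dependencies

$$R=\{\mu\in\mathbb R^m\mid\mu_i=0,\ i\notin I,\quad\nabla g^T\mu\in L_F^\perp\}.$$

Let $\rho$ be the codimension in $V=V(F,I)$ of the common kernel of the symmetric matrices $[H(\mu)]_V$ with $\mu\in R$. We call $(q,z)$ *exceptional* if it has a critical pair with $\rho\ge2$. The next two propositions form the dichotomy mentioned in the introduction.

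PROPOSITION 3.2 *If $(q,z)\in Q\times Z$ is not exceptional, then $\operatorname{ind}(\Phi_q,z)=s$.*

PROOF. We first show that for each critical pair, with $V=V(F,I)$,

$$s\det[M(\lambda)]_V\ge c\qquad(\lambda\in\Lambda).\tag{13}$$

At the extreme points of $\Lambda$ this follows from (12), Lemma 2.3 and (3). Differences of elements of $\Lambda$ belong to $R$. As $\rho\le1$, the matrices $[H(\mu)]_V$ with $\mu\in R$ are multiples of a single matrix of rank at most one. The determinant is affine along such a direction. So the left side of (13) is affine on the polytope $\Lambda$, and (13) follows.

Now fix $\bar\lambda\in\Lambda$. For $\tau\in[0,1]$ let $d_\tau(h)$ minimize (10) on $K$, with $\Lambda$ replaced by its subset $(1-\tau)\Lambda+\tau\bar\lambda$. Put

$$G_\tau(h)=\nabla f\,d_\tau(h)+h-rd_\tau(h).$$

This map is continuous in $(\tau,h)$ and positively homogeneous in $h$. The optimality condition for $d=d_\tau(h)$ gives

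$$G_\tau(h)\in M(\lambda)d+N_K(d)\quad\text{for some }\lambda\in(1-\tau)\Lambda+\tau\bar\lambda.\tag{14}$$

Suppose $G_\tau(h)=0$, and let $V$ be the span of the face of $K$ that has $d$ in its relative interior. Then $d\in V$ and $M(\lambda)d\in V^\perp$. By (13) we have $d=0$, and hence $h=0$.

By Lemma 2.4, $\Phi_q(z+h)=\Phi_q(z)+G_0(h)+o(\|h\|)$. Homotopy invariance therefore gives

$$\operatorname{ind}(\Phi_q,z)=\operatorname{ind}(G_0,0)=\operatorname{ind}(G_1,0).$$

By (13), the sections of $M(\bar\lambda)$ in the spans of the faces of $K$ have determinants of one nonzero sign. Robinson's theorem [18] then says that $w\in M(\bar\lambda)d+N_K(d)$ has a unique solution $d$ for each $w$. By (14), the value $G_1(h)$ determines $d_1(h)$, and hence $h$. Thus $G_1$ is injective and its index is $\pm1$. Proposition 3.1 supplies the sign. $\square$

PROPOSITION 3.3 *Fix $p=p_0$. If $n+m\le2$, there are no exceptional points. Otherwise the set of pairs $(v,\Phi_q(z))$ arising from exceptional points has $(n+m-2)$-dimensional Hausdorff measure zero.*

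PROOF. The inequality $\rho\ge2$ requires $n\ge2$ and $R\ne\{0\}$, which proves the first assertion.

For the second, it suffices to treat one pair $(F,I)$ and one value $k\ge1$ of $\dim R$. Let $Y$ be the set of $x\in F\cap\operatorname{int}B$ at which $\dim R=k$ and $\rho\ge2$, and fix $\bar x\in Y$. Choose $J\subset I$ with $|J|=|I|-k$ such that the gradients $\nabla g_j$, $j\in J$, are independent modulo $L_F^\perp$ at $\bar x$. They remain independent nearby. At nearby points of $Y$ they therefore span, modulo $L_F^\perp$, all the gradients indexed by $I$.

Take $\mu\in R$ and $\bar d\in V=V(F,I)$, with both spaces evaluated at $\bar x$. For $x\in\operatorname{aff}F$ near $\bar x$, let $d(x)$ be the orthogonal projection of $\bar d$ on

$$\{d\in L_F\mid\langle\nabla g_j(p_0,x),d\rangle=0,\ j\in J\}.$$

The function $\varphi(x)=\langle\nabla g(p_0,x)^T\mu,d(x)\rangle$ is $C^1$, and it vanishes on $Y$ near $\bar x$. We have $d(\bar x)=\bar d$, $d(x)\in L_F$ and $\nabla g(p_0,\bar x)^T\mu\in L_F^\perp$. So the derivative of $\varphi$ at $\bar x$ in a direction $\xi\in L_F$ is $\langle\xi,H(\mu)\bar d\rangle$.

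As $\mu$ and $\bar d$ vary, the projections of $H(\mu)\bar d$ on $V$ span a space of dimension $\rho\ge2$. Hence two of the functions $\varphi$ have independent derivatives. Near $\bar x$, the set $Y$ thus lies in a $C^1$ manifold of dimension $\dim F-2$.

Consider an exceptional point with critical pair $(F,I)$ and with $x$ in this part of $Y$. By (12), it satisfies

$$v_i=g_i(p_0,x)\quad(i\in I),\qquad\Phi_q(z)=f(p_0,x)+\sum_{j\in J}t_j\nabla g_j(p_0,x)+\nu$$

for some $t\in\mathbb R^J$ and $\nu\in L_F^\perp$. So $(v,\Phi_q(z))$ is a $C^1$ function of $x$, $t$, $\nu$ and the components $v_i$ with $i\notin I$. These variables range over a manifold of dimension

$$(\dim F-2)+(|I|-k)+(n-\dim F)+(m-|I|)=n+m-2-k\le n+m-3.$$

The image of such a manifold has $(n+m-2)$-dimensional measure zero, and countably many of the neighborhoods just used cover $Y$. $\square$

THEOREM 3.1 *Assume (A1)–(A3) and (3), and let $\kappa>\kappa_0$. There are neighborhoods $Q'$ of $q_0$, $W'$ of the origin and $X'$ of $x_0$, and a continuous function $x:Q'\times W'\to X'$, such that $\Sigma(q,w)\cap X'=\{x(q,w)\}$. For some constant $\kappa'$, throughout $Q'\times W'$ one has*

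$$\|x(p,v,w)-x(p,v',w')\|\le\kappa\|w-w'\|+\kappa'\|v-v'\|^{1/2}.\tag{15}$$

*Further, if $x=x(q,w)$, $z$ is given by (9), and $q'=(p',v')\in Q'$, then*

$$\|x(q',w)-x\|\le\big(1+\kappa(r+\ell)\big)\|\pi_{q'}(z)-\pi_q(z)\|+\kappa\|f(p',x)-f(p,x)\|.\tag{16}$$

PROOF. Shrink the window so that $\|M_\sigma^{-1}\|\le\kappa$ for all representing frames. On the product of $Z$ with a small open ball about $v=0$, define

$$\Psi(v,z)=(v,\Phi_{p_0,v}(z)).$$

By Proposition 3.1 this map is discrete. It is also open, because the left side of (11) is nonzero for arbitrarily small balls $D$.

At a point that is not exceptional, the left side of (11) is $s$, and each term on the right has sign $s$. The sum therefore has exactly one term. So $\Psi$ is injective near such a point, and the branch set of $\Psi$ consists of exceptional points. By Proposition 3.3 and (T3), the branch set is empty. In particular $\Phi_{q_0}$ is injective near $z_0$, so $\operatorname{ind}(\Phi_{q_0},z_0)=s$.

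Now apply (11) at $(q_0,z_0)$, letting $p$ vary as well. For all $(q,w)$ near $(q_0,0)$, the equation $\Phi_q(z)=w$ has exactly one solution $z(q,w)$ in $D$, and none on the boundary. Compactness of the closure of $D$ shows that $z(\cdot,\cdot)$ is continuous. Put $x(q,w)=\pi_q(z(q,w))$. By the correspondence (9), we can choose $X'$, and then $Q'$ and a ball $W'$, so that this is the only solution of (1) in $X'$.

For the Lipschitz estimate, fix $q\in Q'$, points $w,w'\in W'$ and a unit vector $e$. Put

$$w_t=w+t(w'-w),\qquad\phi(t)=\langle e,x(q,w_t)\rangle,\qquad b=\kappa\|w'-w\|.$$

The sets $\Theta_j=\{t\in[0,1]\mid z(q,w_t)\in Z_j\}$ form a countable cover of $[0,1]$. By Proposition 2.1(ii), $\phi$ agrees on $\Theta_j$ with a $C^1$ function whose derivative is at most $b$ at the points of $\Theta_j$. All but countably many points of $\Theta_j$ are limits from the right of other points of $\Theta_j$. Hence the lower right Dini derivative of $\phi$ is at most $b$ outside a countable set $\Theta$.

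This implies $\phi(1)-\phi(0)\le b$. Otherwise, for some $b'>b$ the continuous function $\phi(t)-b't$ would be larger at $1$ than at $0$. Choose an intermediate value that it does not take on $\Theta$. At the last point where it takes that value, the lower right Dini derivative of $\phi$ is at least $b'$, a contradiction. As $e$ was arbitrary, $x(q,\cdot)$ is Lipschitzian with constant $\kappa$.

For (16), let $x''=\pi_{q'}(z)$ and $w''=\Phi_{q'}(z)$. After shrinking $Q'$ and $W'$, the pair $(q',w'')$ lies in the neighborhood used above, and $x''=x(q',w'')$. Moreover,

$$\|w''-w\|\le(r+\ell)\|x''-x\|+\|f(p',x)-f(p,x)\|.$$

The bound $\|x(q',w)-x\|\le\kappa\|w''-w\|+\|x''-x\|$ now gives (16). Taking $p'=p$ and using (7) gives (15). $\square$

**4. Necessity of coherent orientation.** We no longer assume (3). The argument determines first the signs of the determinants and then their size, and both steps use strict frames.

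Each frame is a limit of strict frames with the same $p$, $F$ and $I$. Independence makes $V(F,I)$, and hence the determinant and singular values of the section, vary continuously in this approximation. Given a strict frame, put $v_i=g_i(p,x)$ for $i\in I$, take $v_i$ slightly larger than $g_i(p,x)$ for $i\notin I$, and let $z=rx+y_\sigma$. Since $g(p_0,x_0)=0$, every sufficiently small strict frame represents in this way a point $(q,z)$ of any prescribed window, with $I=I(q,x)$. Proposition 2.1(iii) applies at that point.

LEMMA 4.1 *Suppose that in some window $Q\times Z$ each map $\Phi_q$ is discrete and open on $Z$. Then there is $s\in\{-1,1\}$ such that $s\det M_\sigma\ge0$ for all sufficiently small frames.*

PROOF. By (T2), the indices of $\Phi_q$ have a common sign $s(q)$. Formula (11) at $(q_0,z_0)$ shows that $s(q)=s(q_0)$ for $q$ near $q_0$. At the point represented by a small strict frame, $\Phi_q$ is $C^1$. By Proposition 2.1(i), either $\det M_\sigma=0$ or its sign is that of the index, namely $s(q_0)$. The inequality passes to all small frames by continuity. $\square$

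We say that $\Sigma$ has the *Aubin property in $w$, uniformly in $q$*, with constant $\kappa>0$, if there are neighborhoods $Q'$ of $q_0$, $W'$ of the origin and $X'$ of $x_0$ such that

$$\Sigma(q,w)\cap X'\subset\Sigma(q,w')+\kappa\|w-w'\|\mathbb B\qquad(q\in Q',\ w,w'\in W').\tag{17}$$

This condition never compares solutions for different values of $q$.

THEOREM 4.1 *Assume (A1)–(A3). If (17) holds, then (1) is uniformly coherently oriented and $\kappa_0\le\kappa$.*

PROOF. Let $(q,z)$ belong to a small window, put $w=\Phi_q(z)$, and let $w'$ be near the origin. By (17) there is $x'\in\Sigma(q,w')$ with $\|x'-x\|\le\kappa\|w'-w\|$. The point $z'=rx'+w'-f(p,x')$ then satisfies

$$\Phi_q(z')=w',\qquad\|z'-z\|\le\big(1+\kappa(r+\ell)\big)\|w'-w\|.$$

So in a sufficiently small window each $\Phi_q$ is metrically regular around every point, and in particular it is open. It is directionally differentiable by Lemma 2.4, and hence discrete by (T4). Let $s$ be the sign given by Lemma 4.1.

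Take a small strict frame $\sigma$ and the point $(q,z)$ constructed from it. Near $z$ the map $\Phi_q$ is $C^1$ and metrically regular. Its derivative is therefore nonsingular, and so is $M_\sigma$. For $w'$ near $w$, the pair $(x',w'-f(p,x'))$ found above is near $(x,y)$. By Proposition 2.1(ii) and (iii), $x'=\chi(w')$. Consequently

$$\|M_\sigma^{-1}\|=\|\nabla\chi(w)\|\le\kappa,\qquad s\det M_\sigma\ge\min\{1,\kappa^{-n}\}.$$

By continuity these bounds hold for all sufficiently small frames. $\square$

We can now state the main result.

THEOREM 4.2 *Under (A1)–(A3) the following are equivalent:*

- (i) *There are neighborhoods $Q'$ of $q_0$, $W'$ of the origin and $X'$ of $x_0$, and a continuous function $x:Q'\times W'\to X'$, such that $\Sigma(q,w)\cap X'=\{x(q,w)\}$ and the functions $x(q,\cdot)$ have a common Lipschitz constant $\kappa$.*
- (ii) *The multifunction $\Sigma$ has the Aubin property in $w$, uniformly in $q$, with some constant $\kappa$.*
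- (iii) *There is a neighborhood $X'$ of $x_0$ such that for all $(q,w)$ near $(q_0,0)$ and all $n\times n$ matrices $\Gamma$ near zero, problem (1) with $f(p,x)$ replaced by $f(p,x)+\Gamma(x-x_0)$ has at most one solution in $X'$.*
- (iv) *Problem (1) is uniformly coherently oriented.*

*When these hold, the infimum of the constants $\kappa$, over all choices of neighborhoods, is $\kappa_0$ in both (i) and (ii). The solution satisfies (15) and (16) locally for each $\kappa>\kappa_0$.*

PROOF. Clearly (i) implies (ii) with the same constant. Theorem 4.1 shows that (ii) implies (iv), and Theorem 3.1 that (iv) implies (i). Those theorems also give the final assertions.

To treat (iii), enlarge the parameter from $p$ to $(p,\Gamma)$. Assumptions (A1)–(A3) persist. A frame of the enlarged problem consists of $\Gamma$ and a frame $\sigma$ of the original problem. It is small exactly when $\Gamma$ and $\sigma$ are both small, and its section is $M_\sigma+[\Gamma]_V$, where $V=V(F,I)$. Since the matrices $M_\sigma$ are bounded, (iv) carries over to the enlarged problem. Theorem 3.1 then gives (iii).

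Conversely, assume (iii). By (9), the normal maps of the enlarged problem are injective on a small window. They are therefore discrete, and they are open by invariance of domain. Lemma 4.1 gives $s$ and $\delta>0$ such that

$$s\det(M_\sigma+[\Gamma]_V)\ge0\qquad(|\sigma|<\delta,\ \|\Gamma\|\le\delta).$$

If $M_\sigma$ had a singular value less than $\delta$, then by changing the diagonal entries of its singular value decomposition by at most $\delta$ we could produce determinants of both signs. Hence all its singular values are at least $\delta$. So $s\det M_\sigma\ge\min\{1,\delta^n\}$, which is (iv). $\square$

**5. Polyhedral sets and strong stability.** In general, Definition 2.1 is a condition on a neighborhood of the base point. We now give two settings in which it reduces to finitely many matrices.

First let $m=0$. Then $r=1$, and in a window $\pi_q$ is the Euclidean projector on $C(p)$. Theorem 4.2 then applies to any continuously moving polyhedron, without a constraint qualification.

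For the setting of [10], take $f(x)=Mx+b$ and $C(u)=\{x\mid Ax\le u\}$. Let $P=U_0$ be any set that contains $u_0$ and on which $C(u)$ is nonempty. Following [10], let $\mathfrak J_0(u)$ consist of the sets $J$ of rows of $A$ with three properties:

- $J$ is the active set at some point of $C(u)$;
- $J$ is contained in the active set of $x_0$ in $C(u_0)$;
- $-f(x_0)$ is a nonnegative combination of the rows in $J$.

COROLLARY 5.1 *In this setting, whether or not $U_0$ is convex, the following are equivalent:*

- (i) *There is a neighborhood of $x_0$ in which (1) has exactly one solution for each $(u,w)\in U_0\times\mathbb R^n$ near $(u_0,0)$.*
- (ii) *There is such a locally unique solution, and it is Lipschitzian in $(u,w)$.*
- (iii) *For some neighborhood $U'$ of $u_0$ in $U_0$, the determinants of $[M]_{\ker A_J}$, for $J\in\bigcup_{u\in U'}\mathfrak J_0(u)$, all have the same nonzero sign.*

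PROOF. The multifunction $C$ is Lipschitzian on its domain [20, Example 9.35], so (A1) holds. A frame is now a choice of $u$, a face $F$ of $C(u)$, and a point $x+\eta$ of the cell $F+N_F$. It is small exactly when $u$ is near $u_0$ and that point is near $z_0$.

Let $J$ be the active set on $\operatorname{ri}F$, so that $L_F=\ker A_J$. By [10, Lemma 3.1 and Proposition 3.1(i)], for $u$ near $u_0$ the distance from $z_0$ to the cell is $O(\|u-u_0\|)$ if $J\in\mathfrak J_0(u)$, and it is bounded away from zero otherwise. There are finitely many sets $J$, so (iii) is equivalent to (3).

The projection of $z$ on $C(u)$ is Lipschitzian in $(u,z)$ on $\operatorname{dom}C\times\mathbb R^n$; see Yen [23] and [10, proof of Theorem 3.1]. Thus Theorem 3.1, with (16), shows that (iii) implies (ii). Clearly (ii) implies (i).

If (i) holds, the normal maps are injective on a small window, so Lemma 4.1 applies. Suppose a small strict frame had a singular section. There would be a nonzero $d\in L_F$ with $Md\in L_F^\perp$. For small $t$ the points $x+td$, with normal vectors $\eta-tMd$, would all solve the same problem, contradicting (i). So the determinants are nonzero, and (iii) follows. $\square$

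For convex $U_0$ the union in (iii) does not depend on $U'$, as shown in the proof of [10, Theorem 4.2]. We thus recover that theorem, its piecewise affinity assertion coming from [10, Lemma 3.2].

For the second setting take $C=\mathbb R^n$ and perturb all the data. Let $f$ be $C^1$ and $g$ be $C^2$ on a closed ball about $x_0$. Let $P$ be the space of all such pairs with the $C^1\times C^2$ norm, and let $p_0=(f,g)$. In the spirit of Kojima [6], call $x_0$ *strongly stable* if it has a neighborhood in which each pair near $p_0$ has exactly one solution, and this solution tends to $x_0$ as the pair tends to $p_0$.

Below, all derivatives are those of the unperturbed data at $x_0$. We write $\Lambda_0$ for the multiplier polytope there, and $V_I$ for the common kernel of the gradients $\nabla g_i$, $i\in I$. We call $I$ independent or dependent according as these gradients are. Positive definiteness does not include symmetry.

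COROLLARY 5.2 *Suppose the MFCQ holds at the solution $x_0$. Then $x_0$ is strongly stable if and only if there is $s\in\{-1,1\}$ such that, for each extreme point $\lambda$ of $\Lambda_0$ and each index set $I$ with $\lambda\in\Delta_I$:*

- (i) *if $I$ is independent, then $s\det[M(\lambda)]_{V_I}>0$;*
- (ii) *if $I$ is dependent, then $s=1$ and $M(\lambda)$ is positive definite on $V_I$.*

PROOF. The perturbations $v$, $w$ and $\Gamma$ can be absorbed into the data. So strong stability implies statement (iii) of Theorem 4.2 and follows from statement (i) of that theorem. It is therefore equivalent to (3).

Any sequence of frames with sizes tending to zero has a subsequence along which $I$ is constant and the multipliers and subspaces converge. The limits satisfy

$$\lambda\in\Lambda_0\cap\Delta_I,\qquad V\subset V_I,\qquad\dim V=n-|I|.\tag{18}$$

Conversely, given (18), choose a basis $\{b_i\mid i\in I\}$ of $V^\perp$. Replace $g_i(x)$ by $g_i(x)+t\langle b_i,x-x_0\rangle$ for $i\in I$. The new gradients at $x_0$ lie in $V^\perp$, and their determinant in this basis is a monic polynomial in $t$. For small $t\ne0$ they therefore form a basis of $V^\perp$. This gives arbitrarily small frames with section $[M(\lambda)]_V$. Thus (3) holds, for some $c$ and $\epsilon$, if and only if

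$$s\det[M(\lambda)]_V>0\quad\text{whenever (18) holds}.\tag{19}$$

Assume (i) and (ii), and let (18) hold. The set $\Lambda_0\cap\Delta_I$ is a face of $\Lambda_0$. If $I$ is independent, this face is a single point and $V=V_I$, so (i) gives (19). If $I$ is dependent, then by (ii) and convexity $M(\lambda)$ is positive definite on $V_I$. Its section in $V$ then has positive determinant, and (19) again holds.

Now assume (19). Statement (i) is immediate. For (ii), note that the union of $\mathcal E$ and the support of the extreme point $\lambda$ is independent. Extend it to a maximal independent subset $J$ of $I$. Then $V_J=V_I$, so the matrix $M'=[M(\lambda)]_{V_I}$ satisfies $s\det M'>0$. If $V_I=\{0\}$, this proves (ii).

Otherwise, adjoin to $J$ one more element of $I$. For the resulting index set, (19) applies to every hyperplane $V$ of $V_I$. If $\nu\in V_I$ is a unit normal of $V$, Cramer's rule gives

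$$\det[M(\lambda)]_V=\langle\nu,(M')^{-1}\nu\rangle\det M'.$$

Hence $\langle\nu,(M')^{-1}\nu\rangle>0$ for every unit vector $\nu\in V_I$. So $M'$ is positive definite, its determinant is positive, and $s=1$. $\square$

The first example has neither constant rank nor monotonicity, and it shows that the exponent in (15) is sharp.

EXAMPLE 5.1 Let $C=\mathbb R^2$, $\mathcal E=\emptyset$, $x_0=0$, and

$$f(x)=(-x_1+2x_2,\ -2x_1+x_2),\qquad g_1(x)=x_1,\qquad g_2(x)=x_1+x_2^2.$$

The MFCQ holds and the CRCQ fails. The function $f$ is not a gradient, and it is not monotone along the feasible direction $(-1,0)$. Here $\Lambda_0=\{0\}$ and $\det\nabla f=3$. For each nonempty $I$, the subspace $V_I$ is the second coordinate axis, and the section of $\nabla f$ in it is $1$. By Corollary 5.2 the origin is strongly stable.

Take $w=(a,b)$ with $0<b\le a/4$. For $t\in[b/(1+a),b]$ and $v=(0,t^2)$, the point $(0,t)$ solves (1) with the nonnegative multipliers

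$$\lambda_2=(b-t)/(2t),\qquad\lambda_1=a-2t-\lambda_2.$$

Between the endpoints of this interval, $x$ changes by $ab/(1+a)$ while $v$ changes by less than $b^2$. Fixing a small $a$ and letting $b\to0$, we see that no exponent larger than $1/2$ is valid in any neighborhood.

The second example shows why the orientation must be tested for all small $v$. Related examples of branching appear in [4] and [12].

EXAMPLE 5.2 Let $C=\mathbb R^3$, $\mathcal E=\emptyset$, $x_0=0$, and

$$f(x)=(-x_1/2,\,-x_2/2,\,1),\qquad g_1(x)=\tfrac12(x_1^2-x_2^2)-x_3,\qquad g_2(x)=\tfrac12(x_2^2-x_1^2)-x_3.$$

The MFCQ holds. Consider only the small frames that represent points with $v=0$. For these, $\lambda_1+\lambda_2$ is near $1$, so $I$ is nonempty. If $I$ is a singleton, then $\det M_\sigma$ is near $-3/4$. If $I=\{1,2\}$, then $|x_1|=|x_2|\ne0$ and $\det M_\sigma=-1/2$. These frames therefore satisfy the inequality in (3) with $s=-1$.

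Nevertheless, for $v=0$ and $w=(a,0,0)$ with $a>0$, problem (1) has three solutions that tend to the origin with $a$. They are $(2a,0,2a^2)$, with multiplier $(1,0)$, and $(-a,\pm a,0)$, with multiplier $(1/4,3/4)$.
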